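# Double Coverage at the Right Speeds: The Memoryless Tradeoff for $k$-Server with Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the $k$-server problem on the line in which each request comes with an untrusted prediction of the server that should serve it. The algorithm LambdaDC (Lindermayr, Megow and Simon, 2021) moves the two neighbors of a request at speeds $1$ and $\lambda$, and so trusts the prediction equally everywhere. We ask whether the trust should depend on where in the fleet the request falls, and how much an algorithm without memory can gain in this or any other way.

We show that predictions should be ignored near both ends of the fleet. The resulting algorithm strictly improves on LambdaDC for every $k\ge3$. For odd $\alpha\le k$, it is $\alpha$-consistent and $\alpha\left(\frac{\alpha+1}{\alpha-1}\right)^{k-\alpha}$-robust, and a similar formula covers all $\alpha\in(1,k]$. This is the exact Pareto frontier of randomized memoryless algorithms that serve each request with an adjacent server.

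Our main lower bound needs no locality assumption. For all $k$ and $\alpha$, no randomized memoryless algorithm improves our robustness by more than a factor $e/2<1.36$. At fixed consistency, the earlier upper and lower bounds were exponentially far apart.

## 1 Introduction

The $k$-server problem of Manasse, McGeoch and Sleator [9] is a standard testing ground for online algorithms. On the line, $k\ge2$ servers $s_1\le\dots\le s_k$ must serve requests that arrive one at a time. A request is served by moving a server onto it, and the cost is the total distance traveled. The best deterministic competitive ratio is $k$. It is attained by Double Coverage [4], which moves the two neighbors of a request towards it at equal speeds.

Lindermayr, Megow and Simon [8] attach a *prediction* $p\in\{1,\dots,k\}$ to every request. Their reference algorithm FtP moves its $p$-th server from the left to the request and then re-sorts its servers. The *prediction error* is $\eta=\mathrm{FtP}-\mathrm{Opt}$. An algorithm is *$\alpha$-consistent* if its expected cost is at most $\alpha\cdot\mathrm{Opt}+c$ on all instances with $\eta=0$. It is *$\beta$-robust* if its expected cost is at most $\beta\cdot\mathrm{Opt}+c$ on all instances. The constant $c$ may depend on the initial configuration, and instances are fixed in advance.

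Their algorithm LambdaDC slows the neighbor on the side that was not predicted to a speed $\lambda\in(0,1]$. Its consistency and robustness are
$$\alpha_\lambda=\sum_{j=1}^k\lambda^{\lfloor j/2\rfloor}\qquad\text{and}\qquad\beta_\lambda=\sum_{j=0}^{k-1}\lambda^{-j}.$$
They also prove that consistency $\sum_{j<k}\lambda^j$ forces robustness $\beta_\lambda$ for deterministic algorithms that are "memory-constrained" and "locally-consistent". The two consistencies are within a factor $2$, but this factor affects the base of an exponential. At consistency $3$, the upper bound on the robustness has order $2^k$ and the lower bound has order $(3/2)^k$.

LambdaDC uses one value of $\lambda$ for all requests. An algorithm without memory could also let its trust depend on the ranks of the two neighbors, or on all server positions. It could even call on distant servers. We ask what these freedoms are worth, and consider three classes of algorithms. We say that $r$ lies in *gap* $i$ if $s_i<r<s_{i+1}$.

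- A **speed rule** serves a request in gap $i$ by moving $s_i$ and $s_{i+1}$ towards it until one of them arrives. The speeds are positive and depend on $i$ and $p$. A request outside $[s_1,s_k]$ is served by the nearest server, and a covered request causes no move.
- A **memoryless** algorithm, in the classical sense of [11], does not move on a covered request. Otherwise it moves one random server to the request. The distribution is an arbitrary function of the sorted server positions, the request and the prediction.
- A memoryless algorithm is **local** if it always chooses a server adjacent to the request.

### Further related work

Consistency and robustness were popularized by [10]. With unrestricted memory, one can simulate FtP alongside a competitive algorithm. Antoniadis et al. [1] obtain consistency $9$ and robustness $9k$ in this way, and Christianson, Shen and Wierman [3] obtain polynomial robustness at consistency $1+\varepsilon$. Building on the proof of the $k$-server conjecture [5], Chen et al. [2] recently achieved consistency $1$ and robustness $2k-1$ in every metric space. All these algorithms rely on the history of the instance. Rutten et al. [12] show that memorylessness limits the use of predictions in smoothed online optimization.

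Without predictions, memoryless server algorithms were studied by Raghavan and Snir [11] and by Coppersmith et al. [6]; see [7] for recent progress. We borrow two ideas from [6, 11]. One is to choose servers with probabilities inversely proportional to their distances. The other is to view an algorithm on $k+1$ points as a random walk and to study its commute costs. Our potential function has the two-part form used in [4, 8].

### Our contribution

Fix $\alpha\in(1,k]$ and put
$$b=\frac{\alpha+1}{2},\qquad \Gamma=\frac{\alpha+1}{\alpha-1}=\frac{b}{b-1},\qquad \tau=\Big\lceil\frac{\alpha-1}{2}\Big\rceil .$$
Then $1\le\tau\le k/2$ and $\tau<b\le\tau+1$. Define
$$\beta^*=\beta^*(k,\alpha)=\frac{\tau\alpha}{\alpha-\tau}\,\Gamma^{\,k-2\tau}.$$
For odd $\alpha$ this equals $\alpha\,\Gamma^{k-\alpha}$, and $\beta^*(k,k)=k$.

**Theorem 1.** *There are a speed rule and a local memoryless algorithm whose competitive ratio is at most*
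$$\min\Big\{\alpha\Big(1+\frac{\eta}{\mathrm{Opt}}\Big),\ \beta^*\Big\}.$$

We call both versions RankDC. For odd $\alpha$, the speed rule runs plain Double Coverage in the $(\alpha-1)/2$ outermost gaps on each side, and LambdaDC with $\lambda=1/\Gamma$ in the other gaps. It strictly dominates LambdaDC for all $k\ge3$ and $\lambda\in(0,1)$ (Appendix B). No other choice of speeds does better, and neither do probabilities that depend on the geometry.

**Theorem 2.** *Every $\alpha$-consistent speed rule and every $\alpha$-consistent local memoryless algorithm has robustness at least $\beta^*$.*

Our main result removes locality altogether.

**Theorem 3.** *Every $\alpha$-consistent memoryless algorithm has robustness at least $\frac2e\,\beta^*$. For $k\le3$, it has robustness at least $\beta^*$.*

So the correct base of the exponential is $\frac{\alpha+1}{\alpha-1}$, whereas the lower bound of [8] has base $\frac{\alpha}{\alpha-1}$. At consistency $3$, LambdaDC has robustness $(1+o(1))2^k$, RankDC has robustness $0.375\cdot2^k$, and no memoryless algorithm gets below $0.275\cdot2^k$. Moreover, a memoryless algorithm with robustness polynomial in $k$ must have consistency $\Omega(k/\log k)$.

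Our classes are incomparable with the class in the lower bound of [8]. We allow randomization and do not assume local consistency. We do not cover algorithms that store information through extra server moves.

## 2 Algorithm and Roadmap for the Analysis

**The algorithm RankDC.** Define the profile
$$a_i=\begin{cases} i& i\le\tau,\\ b&\tau<i\le k-\tau,\\ \alpha-k+i& i>k-\tau.\end{cases}$$
It satisfies $a_1=1$, $a_2>1$, $0\le a_{i+1}-a_i\le1$ and $a_i+a_{k+1-i}=\alpha+1$. For $1\le i<k$ let
$$\mu_i=\frac{a_{i+1}-1}{a_i}\in(0,1].$$
For a request $r$ in gap $i$, the speeds $(v,v')$ of $(s_i,s_{i+1})$ are $(\mu_i,1)$ if $p>i$, and $(1,\mu_{k-i})$ if $p\le i$.

The memoryless version instead chooses $s_i$ or $s_{i+1}$ with probabilities proportional to $v/(r-s_i)$ and $v'/(s_{i+1}-r)$. In both versions, the expected distances $y,y'$ traveled by $s_i,s_{i+1}$ satisfy $y/y'=v/v'$. The analysis uses nothing else about these moves.

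**Potential function analysis.** Let $x_1,\dots,x_k$ be the servers of a reference solution. Given $1=u_1\le\dots\le u_k$, write $\bar u_i=u_{k+1-i}$ and $w_i=u_i+\bar u_i-1$, and let
$$\Phi=\sum_i w_i\,|s_i-x_i|+\sum_i(u_i-\bar u_i)\,s_i .$$
The second sum equals $\sum_{i\le k/2}(\bar u_i-u_i)(s_{k+1-i}-s_i)$, so $\Phi\ge0$.

**Lemma 4.** *Let RankDC serve $r$ while the points $x_i$, which need not be sorted, stay fixed. Let $\Delta$ be its expected cost plus the expected change of $\Phi$.*

1. *If $r<s_1$ and $x_1\le r$, or if $r>s_k$ and $x_k\ge r$, then $\Delta=0$.*
2. *If $r$ is in gap $i$ and $x_{i+1}\le r$, then $\Delta\le2\big(u_i\,y-(u_{i+1}-1)\,y'\big)$.*
3. *If $r$ is in gap $i$ and $x_i\ge r$, then $\Delta\le2\big(u_{k-i}\,y'-(u_{k-i+1}-1)\,y\big)$.*

*Proof.* Moves preserve the order of the servers. Per unit of distance, a move of $s_j$ to the right contributes at most $1+w_j+u_j-\bar u_j=2u_j$. If it approaches $x_j$ throughout, it contributes exactly $1-w_j+u_j-\bar u_j=2-2\bar u_j$. For a move to the left, the two values are $2\bar u_j$ and $2-2u_j$. Adding up the contributions gives each claim. ∎

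**Instances for the lower bounds.** For sorted configurations let $d(C,C')=\sum_i|c_i-c'_i|$. Two configurations of $k$ distinct points are *neighbors* if they share exactly $k-1$ points. In that case one is coordinatewise below the other.

A *phase* from $C$ to a neighbor $C'$ requests the points of $C'$ in repeated *rounds*. Each round is in increasing order if $C'\le C$, and in decreasing order otherwise. The prediction depends only on the requested point. The phase is *truthful* if each prediction is the rank of the point in $C'$. The *cost of a phase* is the expected cost of the algorithm, started in $C$, over infinitely many rounds. For the truthful phase we denote it by $H(C,C')$.

**Lemma 5.** *Let $\mathcal A$ be $\alpha$-consistent and $\beta$-robust with $\beta<\infty$. Fix a closed sequence of phases $C^0\to C^1\to\dots\to C^n=C^0$, and let $\Lambda=\sum_jd(C^{j-1},C^j)$.*

1. *If $\mathcal A$ is memoryless, it reaches the target of each phase almost surely.*
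2. *Let $\mathcal A$ be memoryless, or a speed rule that reaches each of these targets in finitely many rounds. Then the costs of the phases sum to at most $\beta\Lambda$. If all phases are truthful, they sum to at most $\alpha\Lambda$.*

The proof is in Appendix A. All our lower bounds are trivial for infinite robustness, so we assume $\beta<\infty$ from now on.

For $Z=\{z_0<\dots<z_k\}$, let $C_h=Z\setminus\{z_h\}$ be the configuration with its *hole* at $h$. Call $[z_{j-1},z_j]$ *edge* $j$, and let $\ell_j$ be its length. In a phase on $Z$, a memoryless algorithm moves only when its hole is requested, and it pays the distance by which the hole jumps.

If $z_h$ always carries the prediction $\min\{h+1,k\}$, the hole follows a Markov chain on $\{0,\dots,k\}$. We call this chain the *rightward walk*. It is irreducible by Lemma 5(1). The rank of $z_h$ in $C_j$ is $h+1$ for $h<j$. Hence, **in a truthful phase towards $C_j$, the hole follows the rightward walk as long as it is to the left of $j$.**

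The *mirror image* of an algorithm is obtained by reflecting the line and replacing $p$ by $k+1-p$. It has the same consistency and robustness.

**Organization of the paper.** Section 3 treats three servers, the first case in which uniform trust is suboptimal. Section 4 proves Theorem 1. Section 5 proves Theorem 2 and the general part of Theorem 3.

## 3 The Case of Three Servers

### 3.1 The speeds of RankDC

For $k=3$ the profile is $(1,b,\alpha)$, so $\mu_1=(\alpha-1)/2$ and $\mu_2=2/\Gamma$. A prediction that points from an outer server to the middle one is thus trusted more than a prediction that points outwards.

At $\alpha=2$, the slow speeds are $1/2$ and $2/3$. Section 4 applies Lemma 4 with $u=(1,\frac32,2)$ to obtain consistency $2$, and with $u=(1,\frac52,6)$ to obtain robustness $6$. At the same consistency, LambdaDC has robustness $7$.

### 3.2 Optimality among all memoryless algorithms

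*Proof of Theorem 3 for $k\le3$.* Let $f_j$ be the long-run fraction of the cost of the rightward walk that is spent inside edge $j$. A commute between two states is a regeneration cycle. By the renewal-reward theorem, $f_j$ is therefore also the share of edge $j$ in the expected cost of any commute.

A commute between $0$ and $1$ covers edge $1$ at least twice, and by Lemma 5 it costs at most $2\beta\ell_1$. Hence $f_1\ge1/\beta$. The truthful phases towards $C_{k-1}$ and $C_k$ both use the predictions of the rightward walk. The same argument thus gives $f_k\ge1/\alpha$. For $k=2$ we conclude that $\beta\ge\alpha/(\alpha-1)=\beta^*$.

For $k=3$, take $(\ell_1,\ell_2,\ell_3)=(1,D,1)$. Lemma 5 gives $H(C_1,C_2)+H(C_2,C_1)\le2\alpha D$. Passing to the mirror image if necessary, assume that $H(C_1,C_2)\le\alpha D$.

Started at $1$, the rightward walk then travels an expected distance of at most $(\alpha-1)D$ inside edge $1$ up to its first entry into $\{2,3\}$. Started at $0$, it travels at most one unit more. So each sojourn in $\{0,1\}$, including the jumps that begin and end it, contributes at most $(\alpha-1)D+2$ to edge $1$ in expectation. It contributes exactly $2D$ to edge $2$. Therefore
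$$1-\frac1\alpha\ \ge\ f_1+f_2\ \ge\ \frac1\beta\Big(1+\frac{2D}{(\alpha-1)D+2}\Big).$$
Letting $D\to\infty$ yields $\beta\ge\Gamma\alpha/(\alpha-1)=\beta^*$. ∎

## 4 The General Case: Upper Bound

Theorem 1 follows from the next two lemmas and the identity $\mathrm{FtP}=\mathrm{Opt}+\eta$. Let $\mathrm{Alg}$ denote the expected cost of either version of RankDC. For each request, the reference solution moves first.

**Lemma 6.** *$\mathrm{Alg}\le\alpha\cdot\mathrm{FtP}+c$, where $c$ depends only on the initial configuration.*

*Proof.* Take $u=a$, so that $w_i=\alpha$ for all $i$. Let $x$ be the sorted configuration of FtP before the request. If RankDC already covers $r$, then only FtP moves, and $\Phi$ grows by at most $\alpha$ times its cost.

Otherwise let $r$ lie in gap $i$, where $i=0$ and $i=k$ denote the two unbounded gaps. By symmetry, assume $p\le i$. Since FtP may overtake its own servers, we label its new positions as follows.

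- If $x_i\ge r$ or $p=i$, we move $x_p$ to $r$.
- Otherwise we move $x_i$ to $r$, and $x_p$ to the old position of $x_i$.

Both options produce the new positions of FtP with total movement equal to its cost, and they leave $x_i\ge r$. The potential grows by at most $\alpha$ times that cost.

Now RankDC moves. If $i=k$, then $\Delta=0$ by Lemma 4(1). Otherwise $y'=\mu_{k-i}\,y$, and Lemma 4(3) gives
$$\Delta\le2y\,(a_{k-i}\,\mu_{k-i}-a_{k-i+1}+1)=0 .$$
Finally we re-sort $x$. This does not increase $\sum_j|s_j-x_j|$, because $s$ is sorted. Summing over all requests and using $\Phi\ge0$ proves the claim. ∎

**Lemma 7.** *$\mathrm{Alg}\le\beta^*\cdot\mathrm{Opt}+c$, where $c$ depends only on the initial configuration.*

*Proof.* Take $u_1=1$ and $u_{i+1}=1+u_i/\mu_{k-i}$. Let $x$ be the sorted configuration of an optimal solution after it has served $r$. Requests outside $[s_1,s_k]$ have $\Delta=0$.

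For a request in gap $i$, either $x_{i+1}\le r$ or $x_i\ge r$. Whatever the prediction is, $y\le y'/\mu_{k-i}$ and $y'\le y/\mu_i$. So Lemma 4 gives $\Delta\le0$ in both cases. A move of the optimal solution raises $\Phi$ by at most $\max_iw_i$ times its cost. It remains to show that $\max_iw_i=\beta^*$.

We have $1-\mu_i=(1+a_i-a_{i+1})/a_i$, and the numerator is unchanged when $i$ is replaced by $k-i$. Hence $\mu_i\le\mu_{k-i}$ for $i\le k/2$. For these $i$,
$$w_i-w_{i+1}=u_{k-i}\Big(\frac1{\mu_i}-1\Big)-u_i\Big(\frac1{\mu_{k-i}}-1\Big)\ge0 .$$
Since $w_i=w_{k+1-i}$, the maximum is $w_1=u_k$.

Let $m_1=1$, $m_{j+1}=m_j/\mu_j$ and $S_j=m_1+\dots+m_j$. Unrolling the recursion for $u$ gives $u_k=S_k$. Induction on $j$ gives $S_j/m_j=a_j$, and thus $S_j/S_{j-1}=a_j/(a_j-1)$. Therefore
$$u_k=\prod_{j=2}^k\frac{a_j}{a_j-1}=\tau\cdot\Gamma^{k-2\tau}\cdot\frac{\alpha}{\alpha-\tau}=\beta^*.\qquad∎$$

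## 5 The Consistency-Robustness Tradeoff

Both lower bounds extract a vector $m\in\mathbb R_{>0}^k$ from the algorithm. For such a vector write
$$S_j=m_1+\dots+m_j,\qquad B_j(m)=\frac{S_j}{m_j},\qquad R(m)=\frac{S_k}{\min_jm_j}.$$
Consistency will constrain the values $B_j(m)$, and robustness will bound $R(m)$. The following lemma, proved in Appendix B, connects the two.

**Lemma 8.** *Let $m,\tilde m\in\mathbb R^k_{>0}$ and $\delta\ge0$.*

1. *If $B_j(m)+B_{k+1-j}(\tilde m)\le2b$ for all $j$, then $R(m)R(\tilde m)\ge(\beta^*)^2$. The conclusion is strict if the hypothesis is strict for $j=1$.*
2. *If $\sum_jB_j(m)\le kb+\delta$, then $R(m)\ge\frac2e\,\beta^*\exp\big(-\frac{\delta}{b(b-1)}\big)$.*

### 5.1 Local algorithms and speed rules

*Proof of Theorem 2.* Consider first a local memoryless algorithm on $Z=\{0,\dots,k\}$. Its rightward walk is an irreducible birth-death chain. So there is $m\in\mathbb R_{>0}^k$ such that the walk steps from $h$ to $h+1$ with probability $m_{h+1}/(m_h+m_{h+1})$, where $m_0=m_{k+1}=0$.

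The expected time $T_j$ from $j-1$ to $j$ satisfies $m_jT_j=m_{j-1}+m_j+m_{j-1}T_{j-1}$. Solving this recursion, and the symmetric one for the time $T'_j$ from $j$ to $j-1$, gives
$$T_j=2B_j(m)-1,\qquad T'_j=\frac{2(S_k-S_j)}{m_j}+1 .\tag{1}$$
Lemma 5 yields $2S_k/m_j=T_j+T'_j\le2\beta$ for every $j$, so $R(m)\le\beta$. Moreover, $H(C_{j-1},C_j)=T_j$.

The mirror image provides a vector $\tilde m$ with $R(\tilde m)\le\beta$ and $H(C_j,C_{j-1})=2B_{k+1-j}(\tilde m)-1$. By Lemma 5, the two truthful phases together cost at most $2\alpha$. This is the hypothesis of Lemma 8(1), and we obtain $\beta\ge\beta^*$.

For a speed rule we adapt the instances of [8, Lemma 3]. Choose $m$ so that, in gap $i$ under prediction $i+1$, the speeds of $s_i$ and $s_{i+1}$ have ratio $m_i:m_{i+1}$. Let $C$ have very large gaps, and let $C'$ arise from $C$ by shifting server $j$ one unit to the left.

In the truthful phase from $C$ to $C'$, server $j$ moves one unit and displaces $s_{j-1}$ by $m_{j-1}/m_j$. The return of $s_{j-1}$ displaces $s_{j-2}$ by $m_{j-2}/m_j$, and so on down to $s_1$. The rule thus reaches $C'$ at cost $T_j$, with $T_j$ as in (1).

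In the phase back to $C$, give the $i$-th point the prediction $\min\{i+1,k\}$. Each server $i>j$ is then displaced by $m_i/m_j$ and returns, so this phase costs $T'_j$. The truthful phase back to $C$ costs $2B_{k+1-j}(\tilde m)-1$, where $\tilde m$ belongs to the mirror image. We conclude as before. ∎

### 5.2 Arbitrary memoryless algorithms

Without locality the hole can make long jumps, and (1) fails. We recover an approximate version on point sets with rapidly growing edges. There, bringing a distant server into the cluster on its left is expensive, but sending it back may be cheap. Charging both moves to a round trip would lose a factor $2$ in the consistency.

We therefore avoid the return trip. Intuitively, the whole fleet creeps to the left, so that all servers travel equally far and every move ends in a cluster. Lemmas 10 and 11 make this precise through a potential, with no need to describe the request sequence explicitly.

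Fix an $\alpha$-consistent, $\beta$-robust memoryless algorithm and a set $Z$. An *excursion* of the rightward walk runs from state $0$ until its first return to $0$. Let $q_j>0$ be the probability that an excursion visits a state $\ge j$. Put $m_j=q_j\ell_j$ and $L_j=z_j-z_0$.

**Lemma 9.** *If $L_{j-1}\le\varepsilon\ell_j$ for all $j$, then $R(m)\le(1+\varepsilon)\beta$, and*
$$H(C_0,C_j)\ge\big(2B_j(m)-1-\varepsilon\big)\,\ell_j\qquad(1\le j\le k).$$

*Proof.* An excursion that visits a state $\ge i$ covers edge $i$ at least twice. Its expected cost is thus at least $2S_k$. A commute between $0$ and $j$ consists of all excursions up to and including the first one that visits $j$, and each excursion visits $j$ with probability at most $q_j$. Wald's identity and Lemma 5 give
$$\frac{2S_k}{q_j}\le2\beta L_j\le2\beta(1+\varepsilon)\ell_j .$$
This proves the first claim.

The truthful phase from $C_0$ to $C_j$ follows the rightward walk until the walk first enters a state $\ge j$. The expected number of excursions begun by then is $1/q_j$. For $i\le j$, Wald's identity shows that $q_i/q_j$ of them in expectation visit a state $\ge i$. By the time of that first entry, the last of these has covered edge $i$ at least once, and each earlier one at least twice. Hence
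$$H(C_0,C_j)\ge\sum_{i\le j}\ell_i\Big(\frac{2q_i}{q_j}-1\Big)=2\ell_jB_j(m)-\ell_j-L_{j-1}.\qquad∎$$

The next lemma is the standard passage from inequalities on cycles to a potential.

**Lemma 10.** *There is a function $F$ on sorted $k$-tuples, $\alpha$-Lipschitz with respect to $d$, such that all neighbors $C,C'$ satisfy*
$$H(C,C')\le\alpha\,d(C,C')+F(C)-F(C').\tag{2}$$

*Proof.* Any two configurations $C,C'$ of distinct points are joined by a path of neighbors of total length $d(C,C')$. To see this, first move the servers that must go left, in increasing order, and then those that must go right, in decreasing order.

Give the arc from a configuration to a neighbor the weight $\alpha d-H$. By Lemma 5, all weights are finite and no cycle has negative weight. So the infimum $F(C)$ of the weights of paths from a fixed configuration to $C$ is finite, and it satisfies (2). Since $H\ge0$, the paths above show that $F$ is $\alpha$-Lipschitz. It extends by continuity to tuples with repeated points. ∎

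We now choose $Z$, from the largest scale to the smallest, so that $F$ gives the algorithm almost no net credit.

**Lemma 11.** *Let $F$ be $\alpha$-Lipschitz on sorted $k$-tuples, and suppose that $z\mapsto F(z,\dots,z)$ has a nonpositive derivative at some point. For every $\varepsilon\in(0,1)$ there is a set $Z$ with $L_{j-1}\le\varepsilon\ell_j$ for all $j$ and*
$$\sum_{j=1}^k\frac{F(C_0)-F(C_j)}{\ell_j}\le(2k+2\alpha k^2)\,\varepsilon .$$

*Proof.* Once $z_{j+1},\dots,z_k$ are chosen, define
$$F_j(z)=F(\underbrace{z,\dots,z}_{j},z_{j+1},\dots,z_k),$$
with $z\le z_{j+1}$ if $j<k$. We will ensure that $F_j$ has a derivative $\sigma_j$ at $z_j$. By assumption, we can start with a point $z_k$ at which $\sigma_k\le0$.

Suppose that $z_j,\dots,z_k$ have been chosen, where $j\ge1$. We have $F_{j-1}(z_j)=F_j(z_j)$, so the function
$$\varphi(x)=\frac{F_{j-1}(z_j-x)-F_j(z_j)}{x}\qquad(x>0)$$
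is bounded and locally Lipschitz. There are arbitrarily small $x$ at which $\varphi$ is differentiable and $x\varphi'(x)\ge-\varepsilon$. Otherwise $\varphi'(x)<-\varepsilon/x$ almost everywhere near $0$, and integration would make $\varphi$ unbounded.

Choose such an $x$ small enough that
$$F_j(z_j)-F_j(z_j-x)\le(\sigma_j+\varepsilon)\,x$$
and, if $j<k$, that $x\le\varepsilon\ell_{j+1}/2$. Set $z_{j-1}=z_j-x$, so that $\ell_j=x$. Then $F_{j-1}$ is differentiable at $z_{j-1}$, and
$$\sigma_{j-1}=-\varphi(x)-x\varphi'(x)\le-\varphi(x)+\varepsilon .$$
Writing $D_j=F_{j-1}(z_{j-1})-F_j(z_{j-1})$, we obtain
$$\frac{D_j}{\ell_j}\le\varphi(x)+\sigma_j+\varepsilon\le\sigma_j-\sigma_{j-1}+2\varepsilon .$$
The function $F_0$ is constant, so $\sigma_0=0$. Telescoping gives $\sum_jD_j/\ell_j\le2k\varepsilon$.

The conditions $\ell_j\le\varepsilon\ell_{j+1}/2$ imply $L_{j-1}\le\varepsilon\ell_j$. The two tuples at which $F$ is evaluated in $D_j$ are within distance $kL_{j-1}$ of $C_0$ and $C_j$, respectively. Hence $F(C_0)-F(C_j)\le D_j+2\alpha k\varepsilon\ell_j$, and the claim follows. ∎

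*Proof of Theorem 3 for general $k$.* Take $F$ from Lemma 10. The Lipschitz function $z\mapsto F(z,\dots,z)$ is differentiable somewhere. Reflecting both the algorithm and $F$ if necessary, we may assume that the derivative there is nonpositive. Take $Z$ from Lemma 11.

Since $d(C_0,C_j)=L_j\le(1+\varepsilon)\ell_j$, Lemma 9 and (2) give
$$2B_j(m)-1-\varepsilon\le\alpha(1+\varepsilon)+\frac{F(C_0)-F(C_j)}{\ell_j}.$$
Summing over $j$ yields $\sum_jB_j(m)\le kb+O(\varepsilon)$, where the hidden constant depends only on $k$ and $\alpha$. By Lemmas 9 and 8(2),
$$(1+\varepsilon)\beta\ \ge\ R(m)\ \ge\ \frac2e\,\beta^*e^{-O(\varepsilon)} .$$
Letting $\varepsilon\to0$ completes the proof. ∎

## 6 Conclusion

Trust in a prediction should depend on the rank of the request among the servers. Once it does, looking at the geometry gains nothing for local memoryless algorithms, and calling on distant servers gains at most a factor $e/2$. For $k\ge4$, we have not determined whether distant servers help at all.

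The exponential robustness of LambdaDC is therefore a consequence of memorylessness, and it persists under randomization and without locality. It would be interesting to know whether $\beta^*$ is also attainable on trees.

## A Proofs for Section 2

*Proof of Lemma 5.* Let $\delta>0$ be the smallest distance between distinct points of $C^0\cup\dots\cup C^n$. A *lazy* schedule only moves one server to each uncovered request. Such a schedule pays at least $\delta$ in every round that it does not begin in the target configuration.

(1) On any prefix of a phase from $C$ to $C'$, we have $\mathrm{Opt}\le d(C,C')$. By robustness, the phase has finite expected cost. Almost surely, the algorithm therefore reaches $C'$, and it then stays there.

(2) Cut each phase off after $N$ rounds, and repeat the whole cycle $\omega$ times. Moving directly to each target costs $\omega\Lambda$. Some optimal schedule is lazy [9]. If $N\delta>\omega\Lambda$, that schedule must visit every target during its phase, so $\mathrm{Opt}=\omega\Lambda$.

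In the first round of a truthful phase, FtP moves each server directly to its target position. The order of the requests prevents overtaking. Later rounds cost FtP nothing. Hence $\eta=0$ if all phases are truthful.

Fix $\omega$ and let $N\to\infty$. With probability tending to $1$, each of the $\omega n$ phases starts in its intended configuration. Conditioned on such a start, its expected cost tends to the cost of the infinite phase, because the algorithm's behavior depends only on its current configuration.

Let $\Sigma$ be the sum of the costs of the $n$ infinite phases. We get $\omega\Sigma\le\beta\omega\Lambda+c$, and $\omega\Sigma\le\alpha\omega\Lambda+c$ in the truthful case. Divide by $\omega$ and let $\omega\to\infty$. ∎

## B Proofs for Section 5

Let $g(x)=\ln\frac{x}{x-1}$ for $x>1$. This function is convex and strictly decreasing, with $g'(x)=-\frac1{x(x-1)}$. Put $\kappa=-g'(b)=\frac{1}{b(b-1)}$. Then
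$$\ln\beta^*=\ln\tau+(k-2\tau)\,g(b)+\sum_{j\le\tau}g(2b-j).\tag{3}$$

**Lemma 12.** *Let $m\in\mathbb R_{>0}^k$, $B_j=B_j(m)$, and $c_1,\dots,c_\tau\in[0,\kappa]$. Then*
$$\ln R(m)\ge\ln\tau+\sum_{j>\tau}g(B_j)+\sum_{j\le\tau}c_j\,(j-B_j).$$

*Proof.* Scale $m$ so that $\min_jm_j=1$. Since $g(B_j)=\ln(S_j/S_{j-1})$ for $j\ge2$,
$$\ln R(m)=\ln S_\tau+\sum_{j>\tau}g(B_j).$$
The AM–GM inequality gives $\ln S_\tau\ge\ln\tau+\frac1\tau\sum_{j\le\tau}\ln m_j$. Further,
$$B_j-1\ge\frac{j-1}{m_j}\ge(j-1)(1-\ln m_j),$$
so $j-B_j\le(j-1)\ln m_j$. Finally, $\ln m_j\ge0$, and $b>\tau$ implies $c_j(j-1)\le\kappa(\tau-1)\le1/\tau$ for $j\le\tau$. Combining these inequalities proves the claim. ∎

*Proof of Lemma 8.* Write $B_j=B_j(m)$ and $\tilde B_j=B_j(\tilde m)$.

(1) For $j\le\tau$ let $c_j=-g'(2b-j)$. This is at most $\kappa$, because $2b-j>b$. Monotonicity and convexity give
$$g(\tilde B_{k+1-j})\ge g(2b-B_j)\ge g(2b-j)-c_j\,(j-B_j).$$
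The same holds with $B$ and $\tilde B$ exchanged. For $\tau<j\le k-\tau$, they give $g(B_j)+g(\tilde B_{k+1-j})\ge2g(b)$.

Add the bounds of Lemma 12 for $m$ and $\tilde m$, and insert these inequalities. The terms containing $c_j$ cancel, and by (3) what remains is $2\ln\beta^*$. If $B_1+\tilde B_k<2b$, then the first inequality displayed above is strict for $j=1$.

(2) Apply Lemma 12 with $c_j=\kappa$, and use $g(B_j)\ge g(b)-\kappa(B_j-b)$ for $j>\tau$. This gives
$$\ln R(m)\ge\ln\tau+(k-\tau)\,g(b)-\kappa\delta-\kappa\sum_{j\le\tau}(b-j).$$
By (3), the right-hand side equals $\ln\beta^*-\kappa\delta-E$, where
$$E=\sum_{j\le\tau}\big[g(2b-j)-g(b)+\kappa(b-j)\big].$$
It suffices to show that $E\le1-\ln2$.

If $\tau=1$, then $E=\ln\big(1-\frac1{2b}\big)+\frac1b$. This is increasing in $1/b\in(0,1]$, so it is at most $1-\ln2$.

If $\tau\ge2$, then $b>2$ and $\kappa<\frac12$. For $y=b-j\in(0,b-1]$,
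$$g(b+y)-g(b)=\ln\Big(1-\frac{y}{b(b+y-1)}\Big)\le-\frac{y}{b(b+y-1)}\le-\frac{\kappa y}{2}.$$
Therefore
$$E\le\frac\kappa2\sum_{j\le\tau}(b-j)=\frac{\kappa\,\tau(2b-1-\tau)}{4}\le\frac{\kappa(2b-1)^2}{16}=\frac14+\frac{\kappa}{16}<\frac9{32}<1-\ln2.\qquad∎$$

**Corollary 13.** *For $k\ge3$ and $\lambda\in(0,1)$, we have $\beta^*(k,\alpha_\lambda)<\beta_\lambda$.*

*Proof.* Take $m_j=\tilde m_j=\lambda^{1-j}$, so that $R(m)=\beta_\lambda$. The sequence $B_j=1+\lambda+\dots+\lambda^{j-1}$ is strictly concave in $j$. Hence $B_j+B_{k+1-j}$ is largest at $j=\lceil k/2\rceil$, where it equals $\alpha_\lambda+1$, and it is strictly smaller at $j=1$. The claim follows from the strict form of Lemma 8(1) with $\alpha=\alpha_\lambda$. ∎
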